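# Optimal Learning Rates for Support Vector Regression and Quantile Regression

Claude

*Autonomous unpublished manuscript*

We determine, up to logarithmic factors, the best possible rate for learning a conditional quantile under the approximation, capacity, and noise conditions of Xiang, Hu, and Zhou. The rate is attained by an algorithm built from insensitive tests, which needs none of the exponents in these conditions. We also find the exact worst-case power index of the regularization scheme with the $\epsilon$-insensitive pinball loss as a function of its two parameters. When the approximation condition allows targets outside the reproducing kernel Hilbert space, the new algorithm has a strictly larger index than every such tuning of that scheme.

## 1. Introduction and Motivation

This paper asks how fast a conditional quantile can be learned under the hypotheses of [1].

Let $X$ be a compact metric space and $K$ a Mercer kernel on $X$, with reproducing kernel Hilbert space $\mathcal H_K$. Write $K_x=K(x,\cdot)$ and $\kappa^2=\sup_xK(x,x)$. A sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, $m\ge3$, is drawn independently from a Borel probability measure $\rho$ on $X\times[-1,1]$ with marginal $\rho_X$. For fixed $0<\tau<1$, the target is the *quantile regression function* $f^*$, characterized by
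$$\rho(y\le f^*(x)\mid x)\ge\tau,\qquad \rho(y\ge f^*(x)\mid x)\ge1-\tau. \tag{1.1}$$

Xiang, Hu, and Zhou [1] analyzed the scheme
$$f_{\mathbf z}^{(\epsilon)}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m\psi_\tau^\epsilon(f(x_i)-y_i)+\lambda\|f\|_K^2\Big\}, \tag{1.2}$$
where $\psi_\tau^\epsilon(u)=(1-\tau)(u-\epsilon)_++\tau(-u-\epsilon)_+$. It is *support vector regression* for $\tau=1/2$ and kernel *quantile regression* for $\epsilon=0$. Their main result [1, Theorem 2.5] bounds the distance from $\pi(f_{\mathbf z}^{(\epsilon)})$ to $f^*$, where $\pi$ truncates values to $[-1,1]$.

We keep their hypotheses and improve the conclusion in two ways. Theorems 2.3 and 2.4 give the optimal power index over all algorithms. Theorem 2.5 gives the exact index of (1.2), and shows that a different algorithm is needed to reach the optimum.

## 2. Main Results on Approximation

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the kernel and the fixed parameters, but not on $m$, the confidence parameter $\delta$, or the particular measure $\rho$. For $p=\infty$ we read $1/p=0$ and $p/(p+1)=1$.

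### 2.1. Support Vector Regression and Quantile Regression

The noise condition is due to Steinwart and Christmann [2].

**Definition 2.1.** Let $0<p\le\infty$ and $1<q<\infty$. The measure $\rho$ has a *$\tau$-quantile of $p$-average type $q$* if for each $x$ there are $a_x\in(0,2]$ and $b_x>0$ such that, for $0\le u\le a_x$,
$$\rho\big((f^*(x)-u,f^*(x))\mid x\big)\ge b_xu^{q-1},\qquad \rho\big((f^*(x),f^*(x)+u)\mid x\big)\ge b_xu^{q-1}, \tag{2.1}$$
and the reciprocal of $\gamma_x=b_xa_x^{q-1}$ belongs to $L^p_{\rho_X}$.

With $L_K$ the integral operator of $K$ on $L^2_{\rho_X}$, the approximation condition is
$$f^*=L_K^rg\quad\text{for some }0<r\le\tfrac12,\ g\in L^2_{\rho_X}. \tag{2.2}$$
For $M\ge1$, let $\mathcal P_M$ be the set of measures satisfying both conditions with $\|g\|_{L^2_{\rho_X}}\le M$ and $\|\gamma_x^{-1}\|_{L^p_{\rho_X}}\le M$.

The capacity condition concerns the covering numbers in $C(X)$ of the unit ball $B_1$ of $\mathcal H_K$:
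$$\log\mathcal N(B_1,u)\le C_su^{-s},\qquad u>0. \tag{2.3}$$
We take $0<s\le2$. For $s=2$ our upper bounds hold for every Mercer kernel, without (2.3), so a larger $s$ may be replaced by $2$.

The estimator $\hat f_{\mathbf z}$ is defined in Section 3. It depends only on the sample, $K$, $\tau$, and $\delta$. We begin with a special case, proved at the end of Section 7.

**Theorem 2.2.** *Assume (2.3), $p=\infty$, $q=2$, and $s/8\le r\le1/2$. For $\rho\in\mathcal P_M$ and $0<\delta<1$, with confidence $1-\delta$,*
$$\|\hat f_{\mathbf z}-f^*\|_{L^2_{\rho_X}}\le C(\log m)^C\Big(\frac{\log(3/\delta)}m\Big)^{2r/(4r+s)}.$$
*No algorithm has a larger power index under these hypotheses. The best index of (1.2) is $r/(2r+s(1-r))$.*

For example, let $s=1$ and $r=1/4$. The index in [1] is below $1/6$, the best index of (1.2) is $1/5$, and ours is $1/4$.

### 2.2. General Approximation Analysis

For $0<t<\infty$, put
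$$d=\frac s{4r},\qquad \sigma=\max\{2,d\},\qquad A=2d+\sigma(q-1),\qquad B=1-\frac s2+d+\frac\sigma p,$$
$$\vartheta_t=\min\Big\{\frac1A,\frac1{tB}\Big\}. \tag{2.4}$$
Note that $d\ge s/2$ and $B\ge1$. The norm used in [1] corresponds to $t=p^*:=pq/(p+1)$. Our main result is the following.

**Theorem 2.3.** *Assume (2.3). For $\rho\in\mathcal P_M$, $0<t<\infty$, and $0<\delta<1$, with confidence $1-\delta$,*
$$\|\hat f_{\mathbf z}-f^*\|_{L^t_{\rho_X}}\le C(\log m)^C\Big(\frac{\log(3/\delta)}m\Big)^{\vartheta_t}. \tag{2.5}$$

The index is optimal for all values of the parameters.

**Theorem 2.4.** *For each $0<s\le2$ there is a Mercer kernel satisfying (2.3) with the following property. Fix $r,p,q,t,\tau$ and a sufficiently large $M$. For all large $m$ and every estimator $f_{\mathbf z}$, some $\rho\in\mathcal P_M$ satisfies*
$$\operatorname{Prob}\big\{\|f_{\mathbf z}-f^*\|_{L^t_{\rho_X}}\ge(\log m)^{-C}m^{-\vartheta_t}\big\}\ge c.$$

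For the scheme (1.2), take $\lambda=m^{-\alpha}$ and $\epsilon=m^{-\beta}$ with $\alpha>0$ and $0<\beta\le\infty$. Define
$$\theta=\min\Big\{\frac2q,\frac p{p+1}\Big\},\qquad \theta_s=\min\Big\{\frac{2-s}q,\frac p{p+1}\Big\},$$
$$\vartheta(\alpha,\beta)=\frac1q\min\Big\{\beta,\ \frac{\alpha r}{1-r},\ \frac{1-\alpha s/2}{2-s/2-\theta_s}\Big\}. \tag{2.6}$$

**Theorem 2.5.** *(i) Assume (2.3), $\rho\in\mathcal P_M$, and $\alpha<2/s$. If $\alpha\le2-2r$, then with confidence $1-\delta$,*
$$\|\pi(f_{\mathbf z}^{(\epsilon)})-f^*\|_{L^{p^*}_{\rho_X}}\le C(\log m)^C\log(3/\delta)\,m^{-\vartheta(\alpha,\beta)}.$$
*If $\alpha>2-2r$, this holds with $1/\delta$ in place of $\log(3/\delta)$.*

*(ii) For each $r$ and $s$ there is a Mercer kernel satisfying (2.3) with the following property. Let $M$ be sufficiently large and $\vartheta'>\max\{\vartheta(\alpha,\beta),0\}$. For all large $m$, some $\rho\in\mathcal P_M$ makes this error at least $m^{-\vartheta'}$ with probability at least $c$.*

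Maximizing (2.6) gives the best index of the scheme,
$$\vartheta_{\rm reg}=\frac1{q(2-\theta_s+2d-s)}. \tag{2.7}$$
With $\sigma'=2+2d-s$, its reciprocal equals
$$\max\{2d+\sigma'(q-1),\ p^*(1-s+2d+\sigma'/p)\}.$$
If $r<1/2$, then $2d>s$ and $\sigma'>\sigma$, so these two entries exceed $A$ and $p^*B$. Hence
$$\vartheta_{p^*}>\vartheta_{\rm reg}\ \text{ for }r<1/2,\qquad \vartheta_{p^*}=\vartheta_{\rm reg}\ \text{ for }r=1/2.$$

We now compare with earlier bounds. Eliminating $\alpha$ between the first two entries of [1, (2.9)] shows that the index there is smaller than
$$\frac{1+s}{q(2+s-\theta)(1+2d)}\le\frac1{q(2-\theta+2d)}<\vartheta_{\rm reg}.$$

The strongest earlier bound we know under these hypotheses follows from [2, Theorem 3.1], for $\epsilon=0$ and $s<2$. That theorem uses eigenvalue decay of order $j^{-2/s}$ and regularization error of order $\lambda^{r/(1-r)}$, which follow from (2.3) and (2.2). Its index is at most
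$$\frac1{q\big(2-\theta(1-s/2)+2d-s\big)}. \tag{2.8}$$
We have $\theta(1-s/2)\le\theta_s$, with strict inequality when $p^*<2$. Thus $\vartheta_{p^*}$ exceeds (2.8) unless $r=1/2$ and $p^*\ge2$. In that case (2.8) is already optimal, and [2] has no logarithmic factor. Analysis by variance bounds has recently been extended to further algorithms in [3].

### 2.3. Comparison with Least Squares Regression

The index $2r/(4r+s)$ in Theorem 2.2 is the familiar optimal index of least squares regression [4]. Wang and Feng [5] obtain it for quantile regression when $2r+s/2\ge1$ and the conditional density is bounded above and locally bounded below. Kalogridis [6] treats general losses with errors independent of the inputs. For the pinball loss, he assumes a finite positive density at the quantile.

Condition (2.1) gives no upper bound on the density and permits atoms. The excess pinball risk of an approximant can then be of first order in its distance to $f^*$, which slows (1.2) down. Theorem 2.2 shows that the least squares index is still attainable when $r\ge s/8$. For $r<s/8$, with the same $p,q$ and norm, the optimal index (2.4) becomes $4r/(3s)$.

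We make no claim that $\hat f_{\mathbf z}$ can be computed in polynomial time, and we do not optimize the logarithmic factors.

## 3. Insensitive Tests and Their Decomposition

The algorithm makes forecasts that pass a finite family of tests. This is the defensive forecasting principle of Vovk, Takemura, and Shafer [7]. Related methods give quantile calibration [8, 9], and sign betting has been proposed for misspecified regression [10]. Our tests ignore small deviations, so an approximant of $f^*$ costs something only at points where its error is large. We decompose the tests into increments with small supports and combine these by chaining.

Fix $\mathbf x\in X^n$. Let $L=\lceil\log^2(3n)\rceil$, $\mathcal S=\{2^j:j\in\mathbb Z,\ |j|\le L\}$, and $\|f\|_{\mathbf x}^2=\frac1n\sum_if(x_i)^2$. We write $U\preceq V$ for $U\le CL^CV$. For $a,b\in\mathcal S$, put
$$\|f\|_{a,b}^2=a^{-2}\|f\|_{\mathbf x}^2+b^{-2}\|f\|_K^2,\qquad \ell_i(a,b)=\sup\{f(x_i)^2:\|f\|_{a,b}\le1\}.$$
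The $\ell_i$ are rescaled ridge leverage scores [11].

Given $1\le k\le n$, delete, for each $(a,b)\in\mathcal S^2$, the $k$ indices in $\{1,\dots,n\}$ with the largest $\ell_i(a,b)$, breaking ties by index. The remaining set $G_k$ misses at most $k|\mathcal S|^2$ indices.

For $\omega>0$, let $\mathcal V_{k,\omega}(a,b)\subset\mathbb Q^n$ be a set of least cardinality such that, whenever $\|f\|_{a,b}\le1$, one of its vectors $v$ satisfies $|v_i-f(x_i)|\le\omega$ for all $i\in G_k$. We take the first such set in a fixed enumeration. The covering property is semialgebraic in the Gram matrix, so this choice is measurable.

**Lemma 3.1.** *One has*
$$\log|\mathcal V_{k,\omega}(a,b)|\preceq\Big(\frac b\omega\Big)^s\min\Big\{1,\frac{na^2}{k\omega^2}\Big\}^{1-s/2}.$$

*Proof.* It suffices to find real nets of radius $u=\omega/2$. We use a perceptron argument, as in [12]. Suppose that $\ell_i\le\ell$ on $G_k$. Let $\phi_i$ represent evaluation at $x_i$ for the norm $\|\cdot\|_{a,b}$, so that $\|\phi_i\|_{a,b}^2=\ell_i$.

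Given $\|f\|_{a,b}\le1$, start from $v=0$. While $|(f-v)(x_i)|>u$ for some $i\in G_k$, add $\operatorname{sgn}((f-v)(x_i))(u/\ell)\phi_i$ to $v$. Each step lowers $\|f-v\|_{a,b}^2$ by more than $u^2/\ell$. So there are at most $(2n+1)^{\ell/u^2}$ possible outputs. Taking $\ell=\kappa^2b^2$ settles the case $s=2$.

Let $s<2$. The bound $C(b/\omega)^s$ follows from (2.3). For the other bound, let $I$ be the $k$ indices deleted for $(a,b)$. Let $T=\frac1k\sum_{i\in I}K_{x_i}\otimes K_{x_i}$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

On the span of the first $j$ eigenvectors, $\|f\|_\infty\ge\sqrt{\lambda_j}\|f\|_K$. The unit ball of this span contains $2^j$ points at mutual distances at least $1/2$. Thus $2^j\le\mathcal N(B_1,\sqrt{\lambda_j}/5)$ if $\lambda_j>0$. It follows that $\lambda_j\le Cj^{-2/s}$, and hence $\operatorname{tr}T(T+\mu)^{-1}\le C\mu^{-s/2}$ for all $\mu>0$.

Since $\|f\|_{\mathbf x}^2\ge\frac kn\langle Tf,f\rangle_K$,
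$$\max_{i\in G_k}\ell_i\le\frac1k\sum_{i\in I}\ell_i\le\operatorname{tr}T\Big(\frac k{na^2}T+b^{-2}\Big)^{-1}\le Cb^s\Big(\frac{na^2}k\Big)^{1-s/2}.$$
Using this value of $\ell$ completes the proof. $\square$

A *frame* is a list $(h,k,a_1,b_1,\dots,a_J,b_J)$ with $h,a_j,b_j\in\mathcal S$, $1\le k\le n$, and $1\le J\le L$. A *chain* $\mathfrak c$ is a frame together with vectors $v^j\in\mathcal V_{k,\omega}(a_j,b_j)$, where $\omega=h/(8L)$. Its centre and its *insensitive test* are
$$c_i=\sum_{j=1}^Jv_i^j\,\mathbf 1\{|v_i^j|>2\omega\},\qquad g_{\mathfrak c}(i,u)=\mathbf 1\{i\in G_k\}\,\varphi\Big(\frac{u-c_i}h\Big), \tag{3.1}$$
where $\varphi(v)=\operatorname{sgn}(v)\min\{1,(|v|-1)_+\}$. Let $\partial g_{\mathfrak c}$ be $g_{\mathfrak c}$ minus the test of the chain with its last link removed. For $J=1$, let $\partial g_{\mathfrak c}=g_{\mathfrak c}$.

A *bet* is a pair $(\mathfrak c,\eta)$ with $\eta\in\{\pm2^{-l}:2\le l\le L+2\}$. We denote it by its function $g=\eta\,\partial g_{\mathfrak c}$, which satisfies $|g|\le1/2$. Its initial weight is
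$$W_0(g)=Z^{-1}\prod_{j=1}^J|\mathcal V_{k,\omega}(a_j,b_j)|^{-1},$$
where $Z$ counts the pairs consisting of a frame and an $\eta$. These weights sum to $1$, and $\log Z\preceq1$.

For $i=1,\dots,n$, form the continuous function $S_i(u)=\sum_gW_{i-1}(g)g(i,u)$. The forecast $u_i$ is its smallest zero in $[-2,2]$. If there is none, take $u_i=-2$ when $S_i>0$ on this interval, and $u_i=2$ otherwise. Then set
$$\xi_i=\mathbf 1\{y_i\le u_i\}-\tau,\qquad W_i(g)=W_{i-1}(g)\big(1+g(i,u_i)\xi_i\big). \tag{3.2}$$
The forecast $u_i$ depends only on $\mathbf x$ and $y_1,\dots,y_{i-1}$.

**Definition 3.2.** For a sample of size $n$, let $F_i(x)$ be the $i$th forecast obtained by running the whole procedure with $x_i$ replaced by $x$. Let $\bar f=\pi(\operatorname{med}(F_1,\dots,F_n))$, where $\operatorname{med}$ is the pointwise lower median.

Take $\nu=\lceil32\log(3/\delta)\rceil$ disjoint blocks of $\mathbf z$, each of size $n=\lfloor m/\nu\rfloor$. The estimator $\hat f_{\mathbf z}$ is the pointwise lower median of the $\nu$ resulting functions $\bar f$. If $n=0$, put $\hat f_{\mathbf z}=0$.

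## 4. Estimating Sample Error

In this section we bound the number of inaccurate forecasts in one block. Write $\mu_i=\rho(y\le u_i\mid x_i)-\tau$.

**Lemma 4.1.** *With probability at least $1-1/n$, every chain satisfies*
$$\Big|\sum_i\partial g_{\mathfrak c}(i,u_i)\mu_i\Big|\le C\big(\sqrt{V_{\mathfrak c}H_{\mathfrak c}}+H_{\mathfrak c}\big),$$
*where $V_{\mathfrak c}=\sum_i\partial g_{\mathfrak c}(i,u_i)^2$ and $H_{\mathfrak c}=\log(nZ)+\sum_j\log|\mathcal V_{k,\omega}(a_j,b_j)|$.*

*Proof.* By construction $S_i(u_i)\xi_i\le0$. So the total weight never increases, and $W_n(g)\le1$ for every bet. Write $g_i=g(i,u_i)$. Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$,
$$\sum_ig_i\xi_i\le\sum_ig_i^2+H_{\mathfrak c}.$$

Given $\mathbf x$ and the earlier labels, $\xi_i$ has mean $\mu_i$ and lies in an interval of length one. Hoeffding's lemma, applied successively, gives
$$\mathbf E\sum_gW_0(g)\exp\Big\{\sum_ig_i(\mu_i-\xi_i)-\frac18\sum_ig_i^2\Big\}\le1.$$
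With probability at least $1-1/n$ the sum over $g$ is at most $n$. Each exponent is then at most the corresponding $H_{\mathfrak c}$.

Add the two bounds and use both signs of $\eta$. The left side in the lemma is at most $2|\eta|V_{\mathfrak c}+2H_{\mathfrak c}/|\eta|$. Since $V_{\mathfrak c}\le4n$ and $H_{\mathfrak c}\ge1$, we may take $|\eta|$ within a factor two of $\min\{1/4,\sqrt{H_{\mathfrak c}/V_{\mathfrak c}}\}$. $\square$

Let $f_j\in\mathcal H_K$ be the projection of $f^*$ onto the eigenfunctions of $L_K$ with eigenvalues at least $2^{-j/r}$. By (2.2),
$$\|f_j-f^*\|_{L^2_{\rho_X}}\le M2^{-j},\qquad \|f_j\|_K\le M2^{j(1/(2r)-1)}. \tag{4.1}$$
Define
$$\Lambda^2=M^2+\sum_{j=0}^{L-1}4^j\|f_j-f^*\|_{\mathbf x}^2,\qquad \Gamma=\Big(\frac1n\sum_i\gamma_{x_i}^{-p}\Big)^{1/p},$$
with $\Gamma=\max_i\gamma_{x_i}^{-1}$ if $p=\infty$. Both are at least one, since $M\ge1$ and $\gamma_x\le1$.

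**Proposition 4.2.** *Let $n$ be sufficiently large and $h\in\mathcal S$, $h\le1$. Let $w$ be the fraction of indices with $|u_i-f^*(x_i)|\ge3h$. On the event of Lemma 4.1,*
$$nw^Bh^A\preceq\Lambda^{2d}\Gamma^\sigma. \tag{4.2}$$

*Proof.* The claim is immediate if $nw<8|\mathcal S|^2$ or $nh^A<\Lambda^{2d}\Gamma^\sigma$. We exclude these cases, so that $\Lambda$, $\Gamma$, $1/h$, and $1/w$ are at most $n^C$. Lemma 4.1 holds for all chains at once, so we may choose a chain depending on the data. Put
$$k=\Big\lfloor\frac{nw}{4|\mathcal S|^2}\Big\rfloor,\quad \omega=\frac h{8L},\quad \gamma=\frac1\Gamma\Big(\frac w8\Big)^{1/p}\Big(\frac h4\Big)^{q-1},\quad \chi_j=\frac{\Lambda^24^{-j}}{\omega^2w}.$$
Then $G_k$ misses at most $nw/4$ indices, $nw\preceq k$, and $\chi_0>1$.

Let $j_0$ be the first index with $\chi_j\le1$, and $j_1$ the first with $\chi_j\le\gamma/16$. Thus $\chi_{j_0}>1/4$, $\chi_{j_1}>\gamma/64$, and $j_1\le C\log n<L$.

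*Step 1: the chain.* Let $\Delta_{j_0}=f_{j_0}$ and $\Delta_j=f_j-f_{j-1}$ for $j_0<j\le j_1$. For $j>j_0$ we have $\|\Delta_j\|_{\mathbf x}\le3\Lambda2^{-j}$. Obtain $b_j$, $a_j$ for $j>j_0$, and $a_{j_0}$ by rounding, respectively,
$$4\Lambda2^{j(1/(2r)-1)},\qquad 6\Lambda2^{-j},\qquad (1+\kappa)b_{j_0}$$
up to powers of two. They lie between $n^{-C}$ and $n^C$, hence in $\mathcal S$, and $\|\Delta_j\|_{a_j,b_j}\le1$.

Choose $v^j\in\mathcal V_{k,\omega}(a_j,b_j)$ within $\omega$ of $\Delta_j$ on $G_k$. Let $g^j$ be the test of the chain with links $j_0,\dots,j$. Let $V_j$ and $H_j$ be its quantities from Lemma 4.1. Put $V=\sum_i|g^{j_1}(i,u_i)|$.

*Step 2: the last test detects the errors.* The set $I=\{i:|f_{j_1}(x_i)-f^*(x_i)|>\omega\}$ has at most $nw\chi_{j_1}\le nw\gamma/16$ elements. On $G_k$, each thresholded vector in (3.1) is within $3\omega$ of the corresponding $\Delta_j$. The centre of the full chain therefore satisfies
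$$|c_i-f^*(x_i)|\le(3L+1)\omega\le h/2,\qquad i\in G_k\setminus I.$$
For these $i$, an error of at least $3h$ forces $|g^{j_1}(i,u_i)|=1$. Hence $V\ge nw/2$.

For the same indices, if $g^{j_1}(i,u_i)\ne0$, then $u_i-f^*(x_i)$ has the same sign and absolute value above $h/2$. By (1.1), and (2.1) with $u=a_{x_i}h/4$, the number $\mu_i$ also has this sign, and $|\mu_i|\ge\gamma_{x_i}(h/4)^{q-1}$. By the definition of $\Gamma$, the last quantity is below $\gamma$ for at most $nw/8$ indices. Consequently,
$$\sum_ig^{j_1}(i,u_i)\mu_i\ge\gamma\Big(V-\frac{nw}8-|I|\Big)-|I|\ge\gamma\Big(V-\frac{nw}4\Big)\ge\frac{\gamma V}2. \tag{4.3}$$

*Step 3: the increments have small supports.* For $j>j_0$, the tests $g^j$ and $g^{j-1}$ can differ at $i$ only if $|\Delta_j(x_i)|>\omega$. There are at most $9nw\chi_j$ such indices, so $V_j\le36nw\chi_j$. These counts sum to at most $3nw$, so $V_{j_0}\le V+3nw$. Therefore
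$$V_j\le72V\chi_j,\qquad j_0\le j\le j_1. \tag{4.4}$$

Put $N=w^{s/2-d}(\Lambda/\omega)^{2d}\ge1$. Then
$$(b_j/\omega)^s\le C(w\chi_j)^{s/2}4^{jd}=CN\chi_j^{s/2-d}.$$
Also $na_j^2/(k\omega^2)\preceq\chi_j$ for $j>j_0$. Lemma 3.1 gives $\log|\mathcal V_{k,\omega}(a_j,b_j)|\preceq N\chi_j^{1-d}$. This includes $j=j_0$, since $1/4<\chi_{j_0}\le1$. As $\chi_j\le1$ decreases and $\sigma=\max\{2,d\}$,
$$H_j\preceq N\chi_j^{1-\sigma}. \tag{4.5}$$

*Step 4: summation.* The test $g^{j_1}$ is the sum of at most $L$ increments. Combine Lemma 4.1 with (4.3)–(4.5) and $\chi_j>\gamma/64$ to get
$$\gamma V\preceq\sqrt{VN\gamma^{2-\sigma}}+N\gamma^{1-\sigma}.$$
It follows that $nw\le2V\preceq N\gamma^{-\sigma}$. Substituting the definitions of $N$ and $\gamma$ yields (4.2). $\square$

## 5. Deriving Convergence Rates by Medians

*Proof of Theorem 2.3.* The error is at most $2$, so we may assume that the block size $n$ is large.

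By (4.1), $\mathbf E\Lambda^2\le(L+1)M^2$. Also $\mathbf E\Gamma^p\le M^p$, or $\Gamma\le M$ almost surely if $p=\infty$. Since $d+\sigma/p\le B$, Hölder's inequality gives $\mathbf E(\Lambda^{2d}\Gamma^\sigma)^{1/B}\preceq1$. Proposition 4.2 then yields
$$\mathbf Ew\preceq n^{-1}+(nh^A)^{-1/B}\le2(nh^A)^{-1/B}.$$

The function $F_i$ is independent of $x_i$, and $F_i(x_i)=u_i$. Hence
$$\mathbf Ew=\frac1n\sum_i\mathbf E\,\rho_X\{|F_i-f^*|\ge3h\}.$$
If a median is at distance at least $3h$ from $f^*(x)$, so are at least half of the values. Truncation does not increase the error. Thus
$$\mathbf E\,\rho_X\{|\bar f-f^*|\ge3h\}\preceq\min\{1,(nh^A)^{-1/B}\}. \tag{5.1}$$
This holds for all dyadic $h\le1$, because it is trivial for $h<n^{-1/A}$. Multiplying by $h^t$ and summing gives
$$\mathbf E\|\bar f-f^*\|_{L^t_{\rho_X}}^t\preceq n^{-t/A}+n^{-1/B}\le2n^{-t\vartheta_t}.$$

Call a block good if its value of $\|\bar f-f^*\|_{L^t_{\rho_X}}^t$ is at most eight times this expectation. By the inequalities of Markov and Hoeffding, at least $3\nu/4$ blocks are good with probability at least $1-e^{-\nu/32}\ge1-\delta$.

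On this event, at each $x$ at least $\nu/4$ good blocks have an error no smaller than that of the median. Therefore
$$|\hat f_{\mathbf z}-f^*|^t\le\frac4\nu\sum_{\text{good blocks}}|\bar f-f^*|^t.$$
Integrating and using $n\ge m/(2\nu)$ proves (2.5). $\square$

## 6. Deriving Lower Bounds by Moment Matching

We first construct the kernel and the conditional distributions.

**Lemma 6.1.** *For $0<s\le2$ there are a Mercer kernel satisfying (2.3), a point $e_0$, and $\phi\in\mathcal H_K$ with $\phi(e_0)=0$, such that the following holds. For every $N$ there are distinct points $e_1,\dots,e_N$ at which $\phi=1$. Any values $v_1,\dots,v_N$ are taken at these points by some $f\in\mathcal H_K$ with $f(e_0)=0$ and*
$$\|f\|_K^2\le CN^{2/s-1}\log(N+1)\sum_kv_k^2.$$

*Proof.* Let $X$ consist of $0$ and the points $e_k=1/(k+1)$, $k\ge0$. Let $K_0$ vanish except for
$$K_0(e_k,e_k)=c_k^2:=\frac{k^{1-2/s}}{2\log(k+1)},\qquad k\ge1.$$
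Put $\phi=\mathbf 1_{X\setminus\{e_0\}}$ and $K=K_0+\phi\otimes\phi$. Both kernels are continuous, and the interpolation property is immediate.

To check (2.3), round the functions in the unit ball for $K_0$ toward zero to multiples of $u\le1$. The resulting integer sequences satisfy $\sum_kz_k^2u^2/c_k^2\le1$. With $\Theta(a)=\sum_{z\in\mathbb Z}e^{-az^2}$, the logarithm of their number is at most
$$u^{-s}+\sum_{k\ge1}\log\Theta(u^{2-s}/c_k^2).$$
For $s<2$ the sum is at most $u^{-s}\int_0^\infty\log\Theta(v^{2/s-1})\,dv=Cu^{-s}$. For $s=2$ it equals $\sum_k\log\Theta(2\log(k+1))<\infty$. The rank-one term adds only $O(\log(2/u))$. $\square$

The conclusion also holds for the Sobolev space $H^k([0,1]^n)$ with integer $k>n/2$ and $s=n/k$. There (2.3) is classical [13], and one interpolates by disjoint bumps of width of order $N^{-1/n}$ in a subcube. So the proof below applies to these spaces too.

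Hölder's inequality in the eigenbasis of $L_K$ shows that each $f\in\mathcal H_K$ equals $L_K^rg$ in $L^2_{\rho_X}$, with
$$\|g\|_{L^2_{\rho_X}}\le\|f\|_{L^2_{\rho_X}}^{1-2r}\|f\|_K^{2r}. \tag{6.1}$$
Give mass $w/N$ to each of $e_1,\dots,e_N$ and mass $1-w$ to $e_0$. Suppose a function equals $h$ at no more than $\eta N$ of the former points and vanishes on the rest of the support. By Lemma 6.1 and (6.1), it satisfies (2.2) with
$$\|g\|_{L^2_{\rho_X}}^2\le C\eta h^2w^{1-2r}N^{1/d}\log(N+1). \tag{6.2}$$

Let $\tau_0=\min\{\tau,1-\tau\}$, $b_0=\tau_0^2/16$, and $\zeta_0=\tau_0/4$. Let $\Omega_v$ be the measure with density $(q-1)|y-v|^{q-2}$ on $|y-v|<1/4$. For $0<b\le b_0$, $0<h\le1/4$, and $|\zeta|\le\zeta_0$, put $\bar b=4^{1-q}b$ and define the probability measures
$$P_b=b\Omega_0+(\tau-\bar b)\delta_{-1}+(1-\tau-\bar b)\delta_1,$$
$$Q_\zeta=b(\Omega_0+\Omega_h)+(\tau-2\bar b-\zeta)\delta_0+(1-\tau-2\bar b+\zeta)\delta_h. \tag{6.3}$$
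The $\tau$-quantile of $P_b$ is $0$. Both atoms of $Q_\zeta$ have mass at least $\tau_0/2$. With $\gamma=bh^{q-1}$,
$$Q_\zeta(y\le0)=\tau-\gamma-\zeta,\qquad Q_\zeta(y\ge h)=1-\tau-\gamma+\zeta,$$
and the mass on either side of $[0,h]$ is at most $2b_0$. So the $\tau$-quantile of $Q_\zeta$ is $0$ for $\zeta\le-\gamma$ and $h$ for $\zeta\ge\gamma$. In all these cases (2.1) holds with $a_x=1/4$ and $b_x=b$.

At $e_1,\dots,e_N$ we use $b=b_0w^{1/p}$. Wherever no conditional distribution is specified, we use $P_{b_0}$. Then $\|\gamma_x^{-1}\|_{L^p_{\rho_X}}\le2^{1/p}4^{q-1}/b_0$.

*Proof of Theorem 2.4.* Let $\ell=(\log m)^{2+3/(q-1)}$. Choose $(h,w)$ from the pairs
$$(m^{-1/A}/\ell,\ 1),\qquad (1/\ell,\ m^{-1/B})$$
so that $hw^{1/t}=m^{-\vartheta_t}/\ell$. In either case $mw\ge1$ and $mw^Bh^A=\ell^{-A}$. Since $A\ge2d$,
$$h^2w^{1-2r}\max\{1,mw\gamma^\sigma\}^{1/d}\le\ell^{-2}. \tag{6.4}$$
It suffices to force, with probability at least $c$, an error of at least $h/2$ at $cN$ of the points $e_k$.

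*Case $d\le2$.* We use Assouad's argument [14]. Take $N=\lceil mw\gamma^2\rceil$, and use $Q_{\zeta_k}$ at $e_k$ with independent uniform choices $\zeta_k=\pm\gamma$. By (6.2) with $\eta=1$ and (6.4), all these measures lie in $\mathcal P_M$.

Changing one sign changes the sample distribution by a Kullback–Leibler divergence at most $m(w/N)16\gamma^2/\tau_0\le16/\tau_0$. The two error probabilities of any test between these distributions sum to at least $\frac12e^{-16/\tau_0}$ [14, Lemma 2.6]. So at each $e_k$ the estimator errs by at least $h/2$ with probability at least $2c$. It therefore does so at $cN$ points with probability at least $c$. The same is true for some fixed choice of signs.

*Case $d>2$.* We use two priors with matching moments, a method going back to [15]. Take $N=\lceil mw\rceil$, $J=\lceil\log m\rceil$, and $z_k=k\zeta_0/J$ for $1\le k\le J$. The number $\eta=2\gamma J^2/\zeta_0$ tends to zero, so $\gamma<z_1$ for large $m$.

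Lagrange interpolation in $z^2$ shows that every odd polynomial $P$ of degree below $2J$ satisfies
$$P(\gamma)=\sum_{k=1}^J\omega_kP(z_k),\qquad \omega_k=\frac\gamma{z_k}\prod_{l\ne k}\frac{z_l^2-\gamma^2}{z_l^2-z_k^2}.$$
Moreover,
$$|\omega_k|\le\frac\gamma{z_k}\prod_{l\ne k}\frac{l^2}{|l^2-k^2|}=\frac\gamma{z_k}\,\frac{2(J!)^2}{(J-k)!(J+k)!}\le\frac{2\gamma}{z_k},$$
so $\sum_k|\omega_k|\le\eta$.

Let $\Pi_+$ be the probability measure proportional to $\delta_\gamma+\sum_k|\omega_k|\delta_{-\operatorname{sgn}(\omega_k)z_k}$, and let $\Pi_-$ be its reflection. Their odd moments of order below $2J$ vanish. Hence all their moments up to order $2J$ agree. Also $\Pi_+(\zeta<0)\le\eta$.

Under hypothesis $\pm$, draw the $\zeta_k$ independently from $\Pi_\pm$ and use $Q_{\zeta_k}$ at $e_k$. With probability at least $7/8$, at most $8\eta N\le N/4$ of them have the sign opposite to the hypothesis. Call such a draw regular.

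For a regular draw, $f^*$ under $-$, and $h\phi-f^*$ under $+$, is of the kind covered by (6.2). By (6.4) with $\sigma=d$, the bound there is at most $C(\log m)^3\ell^{-2}$. Applying (6.1) to $h\phi$ as well, we see that regular draws give measures in $\mathcal P_M$.

The measure $Q_\zeta$ is affine in $\zeta$. So, given inputs that visit each of $e_1,\dots,e_N$ at most $2J$ times, the labels have the same distribution under both hypotheses. The inputs violate this condition with probability at most $N/(2J+1)!\to0$. The total variation distance between the two sample distributions therefore tends to zero.

Decide for $+$ when $f_{\mathbf z}\ge h/2$ at half or more of $e_1,\dots,e_N$. For large $m$, this decision is wrong with probability at least $3/8$ under one of the hypotheses. With probability at least $1/4$, it is wrong and the draw is regular. The estimator then errs by at least $h/2$ at $N/4$ points. Some fixed regular draw gives the required measure. $\square$

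## 7. Deriving Exact Rates for the Regularization Scheme

Write $\psi=\psi_\tau^0$, and for $f\in\mathcal H_K$ put
$$g_f(x,y)=\psi(\pi(f)(x)-y)-\psi(f^*(x)-y),$$
$$\mathcal R(f)=\mathbf Eg_f+\lambda\|f\|_K^2,\qquad S(f)=\mathbf Eg_f-\frac1m\sum_ig_f(x_i,y_i).$$
By [2, Theorems 2.7 and 2.8],
$$\|\pi(f)-f^*\|_{L^{p^*}_{\rho_X}}^q\le C\,\mathbf Eg_f,\qquad \mathbf Eg_f^2\le C(\mathbf Eg_f)^\theta. \tag{7.1}$$
By [1, Lemma 3.2, Proposition 3.3, (4.5), and (4.6)], with confidence $1-2\delta/3$,
$$\mathcal R(f_{\mathbf z}^{(\epsilon)})\le S(f_{\mathbf z}^{(\epsilon)})+\epsilon+C\log\frac3\delta\Big\{m^{-1/(2-\theta)}+\lambda^{r/(1-r)}\Big(1+\frac{\lambda^{-1/(2-2r)}}m\Big)\Big\}. \tag{7.2}$$

The last fraction is at most one when $\alpha\le2-2r$. It comes only from [1, (4.5)], which concerns the empirical mean of a nonnegative variable with expectation at most $C\lambda^{r/(1-r)}$. Using Markov's inequality there removes the fraction for every $\alpha$, at the price of replacing $\log(3/\delta)$ by $1/\delta$.

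*Proof of Theorem 2.5(i).* Write $\vartheta=\vartheta(\alpha,\beta)$ and $D_m=m^{-q\vartheta}$. By (2.6), $q\vartheta\le\alpha$, and so
$$q\vartheta(2-s/2-\theta_s)\le1-q\vartheta s/2,\qquad\text{that is,}\quad q\vartheta\le\frac1{2-\theta_s}. \tag{7.3}$$
Hence $D_m$ dominates $\epsilon$, $\lambda$, $\lambda^{r/(1-r)}$, and $m^{-1/(2-\theta)}$.

For $D_m\le D\le6$, let $Y(D)=\sup\{|S(f)|:\mathcal R(f)\le D\}$, with $Y(D)=0$ if the set is empty. These functions have norm at most $R=\sqrt{D/\lambda}\ge1$. By (2.6) and $\theta_s\le2-s$,
$$\Xi:=\frac{R^sD^{\theta_s}}{mD^2}\le\Big(\frac{D_m}D\Big)^{2-s/2-\theta_s}\le\Big(\frac{D_m}D\Big)^{s/2}.$$
We claim that
$$\mathbf EY(D)\le C(\log m)D\sqrt\Xi. \tag{7.4}$$
For $s=2$, this follows from the standard bound $CR/\sqrt m$ given by symmetrization and contraction.

Let $s<2$. Put $h_l=2^lD^{1/q}$ for $l\ge0$, stopping at the first $h_l\ge2$, and $w_l=(D/h_l^q)^{p/(p+1)}$. There are $O(\log m)$ levels. Since $D^{1/q}\le h_l\le6$,
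$$h_l^{2-s}w_l\le CD^{\theta_s},\qquad h_lw_l\ge cD. \tag{7.5}$$
Let $T_l$ be truncation to $[-h_l,h_l]$, $T_{-1}=0$, and $\Delta_f=\pi(f)-f^*$. Then $g_f=\sum_lg_{f,l}$, where
$$g_{f,l}=\psi(f^*+T_l\Delta_f-y)-\psi(f^*+T_{l-1}\Delta_f-y).$$

We have $|g_{f,l}|\le h_l$, and for $l\ge1$ this function vanishes where $|\Delta_f|\le h_l/2$. By (7.1), $\rho_X\{|\Delta_f|>h_l/4\}\le Cw_l$. Thus $\mathbf Eg_{f,l}^2\le Ch_l^2w_l$.

If $\|f-f'\|_\infty\le u\le h_l/4$, then $|g_{f,l}-g_{f',l}|\le2u$. For $l\ge1$, this difference vanishes where $|\Delta_{f'}|\le h_l/4$. A uniform $u$-net with centres in $\{\mathcal R\le D\}$ therefore gives at most $\exp(C(R/u)^s)$ brackets of $L^2$ width $Cu\sqrt{w_l}$.

We apply the bracketing inequality [16, Lemma 3.4.2]. For a class bounded by $h$, with second moments below $v^2$, it bounds the expected supremum of the centred empirical means by
$$C\Big(\frac{\mathcal J}{\sqrt m}+\frac{h\mathcal J^2}{v^2m}\Big),\qquad \mathcal J=\int_0^v\sqrt{1+\log\mathcal N_{[\,]}(u)}\,du.$$
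Here $v=Ch_l\sqrt{w_l}$ and $\mathcal J^2\le CR^sh_l^{2-s}w_l$. By (7.5), each level contributes at most $CD(\sqrt\Xi+\Xi)$. This proves (7.4).

Talagrand's inequality [17] and (7.1) give, with probability at least $1-e^{-a}$,
$$Y(D)\le2\mathbf EY(D)+C\sqrt{aD^\theta/m}+Ca/m.$$
Take $D_0=C(\log m)^C\log(3/\delta)D_m$ with $C$ large. By a union bound, with confidence $1-\delta/3$ we have $Y(D)\le D/4$ for all $D=2^jD_0\le6$, $j\ge0$.

Comparison with $f=0$ in (1.2) gives $\mathcal R(f_{\mathbf z}^{(\epsilon)})\le3$. So either $\mathcal R(f_{\mathbf z}^{(\epsilon)})\le D_0$ or $S(f_{\mathbf z}^{(\epsilon)})\le\mathcal R(f_{\mathbf z}^{(\epsilon)})/2$. Now (7.2) and (7.1) finish the proof. $\square$

*Proof of Theorem 2.5(ii).* Start from the kernel $K_0$ of Lemma 6.1. For each $j\ge1$, put $H=2^{-j}$, $h=H^{1/q}$, and $R=H^{1-1/(2r)}\ge1$. Adjoin two pairs of isolated points for each $j$, tending to $0$ as $j\to\infty$.

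On a pair $(o,o')$, write $f(o)=HU$ and $f(o')=hU'$, and use the squared norm
$$R^2\big((U-U')^2+U'^2\big).$$
On the second pair, also impose $U=U'$. Let $\mathcal H_K$ be the orthogonal sum of $\mathcal H_{K_0}$ and all these spaces. Functions in its unit ball are bounded by $2^{1-j/q}$ on the pairs of index $j$. So $K$ is continuous, the pairs add only $O(\log^2(2/u))$ to the entropy for $u\le1$, and (2.3) holds.

Every subgradient of $v\mapsto\psi_\tau^\epsilon(v-y)$ is at most
$$(1-\tau)\mathbf 1\{y\le v-\epsilon\}-\tau\mathbf 1\{y>v+\epsilon\}\le\mathbf 1\{y\le v+\epsilon\}-\tau. \tag{7.6}$$

*The minimum in (2.6) is one of the first two entries.* Let $\chi=2\lambda R^2/H=2\lambda H^{1-1/r}$.

- If $q\vartheta=\alpha r/(1-r)$, take the first pair of the largest index with $\chi\le b_0/2$, and put $v_0=H$. Then $\chi$ is bounded away from zero.
- If $q\vartheta=\beta<\alpha r/(1-r)$, take the second pair with $\epsilon/2<H\le\epsilon$, and put $v_0=0$. Then $\chi\to0$.

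In both cases $h\asymp m^{-\vartheta}$, $\epsilon=o(h)$, and $v_0+\epsilon\ge H$.

Give $o$ and $o'$ mass $1/2$ each. At $o'$ use $P_{b_0}$. At $o$ use the measure $Q_{-\zeta_0}$ of (6.3), with $b=b_0$ and atom spacing $1/4$, translated by $v_0$. The resulting measure is in $\mathcal P_M$ by (6.1), since $H^{1-2r}R^{2r}=1$.

Let $\Phi$ and $\Phi'$ be the subgradients of the empirical loss in $f(o)$ and $f(o')$ that occur in the optimality conditions for (1.2). If $U<1$, the left side of (7.6) at $o$ is at most $\mathbf 1\{y<v_0\}-\tau\mathbf 1\{y=v_0+1/4\}$. This has conditional mean at most $-6b_0$. So, with probability tending to one,
$$U<1\ \Longrightarrow\ \Phi\le-2b_0. \tag{7.7}$$

Fix a small $c_1\le1/4$. If $|U'|\le c_1$, then $\Phi'$ is at most the empirical mean of $\mathbf 1\{x=o'\}(\mathbf 1\{y\le2c_1h\}-\tau)$. By the Berry–Esseen theorem, this is at most its expectation with probability tending to $1/2$. On that event,
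$$|U'|\le c_1\ \Longrightarrow\ \Phi'\le\tfrac12b_0(2c_1h)^{q-1}. \tag{7.8}$$

Suppose that (7.7) and (7.8) hold and $|U'|\le c_1$. On the first pair, the optimality conditions are
$$\Phi=\chi(U'-U),\qquad \Phi'=\chi h^{q-1}(U-2U').$$
The first equation and (7.7) force $U\ge1$. The second then gives $\Phi'\ge\chi h^{q-1}/2$, which contradicts (7.8) for small $c_1$.

On the second pair, the condition is $\Phi+h^{1-q}\Phi'+\chi U=0$. Its left side is at most $-3b_0/2+o(1)$, again a contradiction. Thus $|f_{\mathbf z}^{(\epsilon)}(o')|>c_1h$ with probability at least $1/3$, while $f^*(o')=0$.

*The third entry in (2.6) is strictly the smallest.* The argument for (7.3) now gives strict inequality. So we can choose $\vartheta_1$ with $\max\{\vartheta,0\}<\vartheta_1<\vartheta'$ and $q\vartheta_1<\min\{\beta,1/(2-\theta_s)\}$. Put $D=m^{-q\vartheta_1}$. For some $0<a<\vartheta_1$,
$$m\lambda^{s/2}D^{2-s/2-\theta_s}\le m^{-3a}.$$

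Take $h=D^{1/q}$ if $\theta_s=(2-s)/q$, and $h=m^{-a}$ otherwise. Put
$$w=(D/h^q)^{p/(p+1)},\qquad \gamma=w^{1/p}h^{q-1}=\frac D{hw},\qquad N=\lceil mw\gamma^2\rceil.$$
Then $\epsilon\le h$, $\gamma\to0$, and $m^{-2a}D^{\theta_s}\le h^{2-s}w\le D^{\theta_s}$. In particular $mw\gamma^2\ge mD^{2-\theta_s}\to\infty$, and
$$\Big(\frac{\lambda h^2N^{2/s}}D\Big)^{s/2}\le\frac{2m\lambda^{s/2}D^{2-s/2}}{h^{2-s}w}\le2m^{-a}. \tag{7.9}$$

Give each of $e_1,\dots,e_N$ mass $w/N$ and conditional distribution $P_b$ with $b=b_0w^{1/p}$. Put the remaining mass at $e_0$. Then $f^*=0$, $\rho\in\mathcal P_M$, and (1.2) separates over the points $e_k$.

For $v=f(e_k)\le h$, the derivative of the penalty is at most $2\lambda h/c_k^2$, which is $o(w\gamma/N)$ by (7.9). By (7.6), the subgradients of the empirical loss are at most
$$\frac1m\sum_i\mathbf 1\{x_i=e_k\}\big(\mathbf 1\{y_i\le2h\}-\tau\big).$$
This average has mean $O(w\gamma/N)$ and standard deviation of order $\sqrt{w/(Nm)}\asymp w\gamma/N$. Its Berry–Esseen error is $O(\sqrt{N/(mw)})=O(\gamma)$. So it is at most $-w\gamma/N$ with probability at least $2c$, and in that case $f_{\mathbf z}^{(\epsilon)}(e_k)>h$.

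With probability at least $c$, this happens at $cN$ points. The error is then at least $h(cw)^{1/p^*}=c^{1/p^*}m^{-\vartheta_1}$, which exceeds $m^{-\vartheta'}$ for large $m$. $\square$

It remains to read off the special case.

*Proof of Theorem 2.2.* For $p=\infty$, $q=2$, and $r\ge s/8$, we have $p^*=2$, $\sigma=2$, and $A=2+2d>2B$. Hence $\vartheta_2=2r/(4r+s)$, and Theorems 2.3 and 2.4 give the first two assertions. Since $\theta_s=1-s/2$, Theorem 2.5 and (2.7) give the last. $\square$
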